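# EXACT DECOMPOSABLE SOLUTIONS OF THE MARGINAL PROBLEM AND THEIR WIDTH

Claude

*Autonomous unpublished manuscript*

The maximum entropy solution of a marginal problem with $N$ variables may be decomposable only in the trivial way. The paper asks how small the sets of a decomposition can be made when any exact solution is accepted. Suppose that the given marginals are at most $d$-dimensional and describe variables observed independently through a fixed finite channel whose rows are positive and not all equal. Let $h$ be the least entropy of a row. For $d=2$ and $d=3$, the answer in the worst case is $(d-1+o(1))\log N/h$. For fixed $d\ge4$, the same lower bound is proved, together with the upper bound $(d+o(1))\log N/h$. Without noise, the set of all $N$ variables may be unavoidable.

## 1. INTRODUCTION

A probabilistic knowledge base is often given as a collection of low-dimensional tables. To work with it, one needs a joint distribution which has these tables as marginals and fits into memory. Decomposable distributions serve this purpose well, provided that the sets of the decomposition are small.

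Jiroušek [5] proved that the maximum entropy solution is decomposable with respect to every system which has the running intersection property and covers the given tables. He also pointed out the limit of this approach. When all two-dimensional tables are given, every such cover contains the set of all variables.

However, a decomposable distribution can have a prescribed marginal on a set which its decomposition does not cover. It is therefore natural to keep the tables exactly, give up maximum entropy, and ask for the narrowest decomposable solution. This question does not seem to have been studied.

It will be shown that any fixed amount of observational noise brings the size of the sets down from $N$ to the order of $\log N$. The storage then becomes polynomial. For two- and three-dimensional tables, the worst-case size is determined asymptotically, including the constant. For tables of a fixed dimension $d\ge4$, a factor $d/(d-1)$ between the bounds remains open.

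The closest earlier result is that of Koller and Megiddo [6]: a solvable system of constraints has a solution whose support is not larger than the number of constraints. Small supports have recently been used to avoid large cliques in data synthesis [3]. A distribution with a small support may nevertheless have no nontrivial decomposition, as Section 2 shows. Narrow decomposable models were studied as approximations by Malvestuto [8] and Srebro [14]. Montúfar [10] counted the product distributions needed in a mixture representing a whole distribution. Batson, Spielman and Srivastava [2] approximate second moments using linearly many points. Section 4 needs an exact representation, and for third moments as well.

## 2. WIDTH OF A MARGINAL PROBLEM

Let $X_1,\dots,X_N$ take values in a set $\mathbf X$ with $q\ge2$ elements. Sets of variables are identified with sets of indices, and $P^S$ is the marginal of $P$ on $S$. Throughout, $\theta=\{P_{S_1},\dots,P_{S_K}\}$ is a system of distributions on distinct nonempty sets of at most $d$ variables, where $d\ge2$ is fixed. Its *solutions* form the set

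$$\Pi_\theta=\{P: P^{S_k}=P_{S_k}\text{ for all }k\}.$$

Logarithms are natural and $H$ denotes the Shannon entropy.

Let $R_1,\dots,R_J$ cover all variables and have the running intersection property: for $j\ge2$, the set $R_j\cap(R_1\cup\dots\cup R_{j-1})$ lies in some $R_i$ with $i<j$. A distribution $P$ is *decomposable* with respect to this system if

$$P=\prod_{j=1}^J P^{R_j}\big/P^{R_j\cap(R_1\cup\dots\cup R_{j-1})},$$

where $P^\emptyset=1$ and $0/0=1$. The *width* of the system is $\max_j|R_j|$.

**Definition.** For $\Pi_\theta\ne\emptyset$, let $w(\theta)$ be the least width of a system with respect to which some solution is decomposable.

No auxiliary variables are allowed. A solution of width $w$ can be recorded by at most $Nq^w$ numbers.

**Remark.** A distribution of width less than $N$ has two variables which are conditionally independent given the rest. Indeed, take the last set $R_j$ bringing a new variable, and pair that variable with one outside $R_j$.

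Now let $\theta$ consist of all two-dimensional marginals of the uniform distribution on the unit vectors of $\{0,1\}^N$. The equalities $\mathsf EX_i=1/N$ and $\mathsf EX_iX_j=0$ leave no other solution. Any two variables are dependent when the rest equal zero. Hence $w(\theta)=N$, and some assumption on $\theta$ is necessary.

Fix a *channel*, that is, a finite stochastic matrix $W(x\mid y)$ with $x\in\mathbf X$. Its entries are assumed positive and its rows not all equal. Put

$$\delta=\min_{x,y}W(x\mid y),\qquad h=\min_y H\big(W(\cdot\mid y)\big).$$

**Definition.** The system $\theta$ is *$W$-noisy* if it has a solution of the form

$$P(x)=\mathsf E\prod_{i=1}^N W(x_i\mid Y_i),\tag{1}$$

where the joint distribution of $Y_1,\dots,Y_N$ is arbitrary.

For the first upper bound, a weaker assumption suffices.

**Definition.** For $\delta,h>0$, a positive distribution is *$(\delta,h)$-regular* if each conditional distribution of one variable given all the others has probabilities at least $\delta$ and entropy at least $h$.

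Since entropy is concave, the same bounds then hold given any subset of the other variables. The distribution (1) is regular because its conditional distributions are mixtures of rows of $W$.

Constants denoted by $C,c$ or implied in $O(\cdot)$ may change from line to line. They may depend on $q,d,\delta,h,W$, but never on $N$ or $\theta$.

## 3. CODING OF A MIXTURE BY OBSERVED VARIABLES

A mixture of product distributions would be decomposable if its component could be read from a few variables. The aim of this section is to achieve this without changing the low-dimensional marginals. The separation argument below follows Austrin and Håstad [1], who studied supports of $d$-wise independent distributions.

**Lemma 1.** There is $C=C(q,d,\delta)$ with the following property. Let $\pi$ be a $(\delta,h)$-regular distribution of $r\ge2$ variables, and let $F\subset\mathbf X^r$ satisfy

$$|F|\le\exp\big(rh-C\sqrt{r\log r}\big).$$

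Then some distribution supported on at most $(rq)^d$ points outside $F$ has the same marginals of dimension at most $d$ as $\pi$.

*Proof.* The variables $-\log\pi(X_i\mid X_1,\dots,X_{i-1})$ lie in $[0,\log(1/\delta)]$ and have conditional means at least $h$. Treat separately the points with $\pi(x)\le e^{-rh+t}$ and the others. The Azuma–Hoeffding inequality gives

$$\pi(F)\le|F|e^{-rh+t}+\exp\big(-2t^2/(r\log^2\delta)\big).$$

For $t=\frac C2\sqrt{r\log r}$ and $C$ large enough, this yields

$$\pi(F)<\tfrac12(\delta/2r)^d.\tag{2}$$

Let $\mathcal F_d$ be the linear span of functions of at most $d$ variables. Every $f\in\mathcal F_d$ satisfies

$$\max|f|\le(2r/\delta)^d\,\mathsf E_\pi|f|.\tag{3}$$

This is clear for $d=0$. In general, let $\Delta f$ be the difference obtained by substituting two fixed values for one variable. Then $\Delta f\in\mathcal F_{d-1}$, and regularity gives $\mathsf E_\pi|\Delta f|\le\mathsf E_\pi|f|/\delta$. Moreover, $\max|f|\le\mathsf E_\pi|f|+r\max|\Delta f|$, where the last maximum runs over all such differences and all points. Thus (3) follows by induction.

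Suppose that no distribution vanishing on $F$ has the required marginals. By the separation theorem, there is $f\in\mathcal F_d$ with $\mathsf E_\pi f=0$ and $f<0$ outside $F$. Then

$$\pi(F)\max|f|\ge\mathsf E_\pi\max(f,0)=\tfrac12\mathsf E_\pi|f|,$$

which contradicts (2) and (3). Finally, Carathéodory's theorem reduces the support to at most $\dim\mathcal F_d\le(rq)^d$ points. □

Let $r(n)$ be the least $r\ge2$ for which $n(rq)^d\le\exp(rh-C\sqrt{r\log r})$. As $n\to\infty$,

$$r(n)=\frac{\log n}{h}+O\big(\sqrt{\log n\,\log\log n}\big),\tag{4}$$

uniformly for $h$ bounded away from zero.

**Lemma 2.** Let $|R|=r(n)<N$. Suppose that $\theta$ has a solution

$$\sum_{a=1}^n p_a\,\pi_a(x_R)\prod_{i\notin R}\nu_{a,i}(x_i),$$

where $p_a$ are mixing weights, $\pi_a$ are $(\delta,h)$-regular and $\nu_{a,i}$ are arbitrary distributions. Then $\theta$ has a solution decomposable with respect to $\{R\cup\{i\}:i\notin R\}$.

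*Proof.* Replace $\pi_1,\dots,\pi_n$ one after another using Lemma 1. At each step, take for $F$ the union of the supports already constructed. No marginal of dimension at most $d$ changes. The new supports are disjoint, so $X_R$ determines $a$. The remaining variables are therefore conditionally independent given $X_R$, which is the required decomposability. □

**Theorem 1.** If $\Pi_\theta$ contains a $(\delta,h)$-regular distribution, then

$$w(\theta)\le r(Kq^d+1)+1=\frac{\log K}{h}+O\big(\sqrt{\log K\,\log\log K}\big)\qquad(K\to\infty).$$

*Proof.* Put $n=Kq^d+1$. There is nothing to prove if $r(n)\ge N$. Otherwise choose any $R$ of size $r(n)$, and condition the regular solution on all variables outside $R$. This represents it as a mixture with components of the form used in Lemma 2, all $\nu_{a,i}$ being point masses. The tables of $\theta$ have at most $Kq^d$ entries. By Carathéodory's theorem, a mixture of $n$ of these components is still a solution, and Lemma 2 applies. □

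## 4. TWO- AND THREE-DIMENSIONAL MARGINALS

For all $d$-dimensional marginals, Theorem 1 uses about $N^d$ components. Since a product distribution has about $N$ parameters, one may hope that $N^{d-1}$ components suffice. For $W$-noisy systems and $d\le3$, this will be proved up to logarithmic factors.

Omit one letter of $\mathbf X$ and describe a product distribution by $z=(z_1,\dots,z_N)$, where $z_i\in\mathbb R^{q-1}$ lists the probabilities of the other letters. In this section, a *monomial* is a product of at most $d$ coordinates belonging to different $z_i$. Let $m(z)$ be the vector of all monomials, including $1$. Its length is $n_0\le(qN)^d$. The vector $\sum_a p_am(z^a)$ determines all marginals of dimension at most $d$ of the corresponding mixture.

The first step shows how to remove a small error.

**Lemma 3.** There is $C_0$ such that the following holds for large $N$. Let $\|z^0\|_\infty\le2$ and $\|e\|_\infty\le N^{-C_0}$, where $e$ has entry zero at the constant monomial. Then there is a random vector $z$ with $O(N^{d-1})$ values such that

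$$\|z-z^0\|_\infty\le1/N,\qquad \mathsf E\,m(z)=m(z^0)+e.$$

*Proof.* Translation by $\pm z^0$ expands each monomial into at most $2^d$ monomials with bounded coefficients. It therefore suffices to consider $z^0=0$.

Each nonconstant monomial is uniquely written as $g\zeta$, where $\zeta$ is its coordinate with the greatest index $i$. Introduce an unknown $y_{g\zeta}$ for each of them. Let $k$ be the number of monomials of degree less than $d$, and choose one of these, $g$, uniformly at random. Give the coordinates occurring in $g$ independent uniform values $\pm1/N$. Give each coordinate $\zeta$ whose index exceeds all indices in $g$ the value $ky_{g\zeta}/g(z)$. Set the remaining coordinates to zero. The vector $z$ has at most $2^{d-1}k$ values.

The expectation of a nonconstant monomial is a polynomial in $y$ with zero constant term. Its linear part is the corresponding entry of $y$, because $g'(z)/g(z)$ has mean zero for every proper divisor $g'$ of $g$. The vector of these expectations is thus $y+E(y)$, where $\|E(y)\|_\infty\le N^C\|y\|_\infty^2$ for $\|y\|_\infty\le1$.

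For large $C_0$, the map $y\mapsto e-E(y)$ sends the ball $\|y\|_\infty\le2\|e\|_\infty$ into itself, and all corresponding vectors $z$ satisfy $\|z\|_\infty\le1/N$. A fixed point, which exists by Brouwer's theorem, has the required property. □

Let $\mathbf C\subset\mathbb R^{q-1}$ be the convex hull of the rows of $W$. The next proof uses a concave penalty, as is customary in sparse optimization.

**Lemma 4.** Let $d\in\{2,3\}$. Every $W$-noisy system has a solution which is a mixture of $O(N^{d-1}\log^5N)$ product distributions, all of whose factors lie within $O(1/\log N)$ of $\mathbf C$.

*Proof.* One may assume that $N$ is large. Let $\mu$ be the vector of monomial expectations of (1). By Carathéodory's theorem, $\mu$ is a convex combination of $n_0$ vectors $m(z)$ with $z\in\mathbf C^N$.

I. *An extremal representation.* Describe $\mathbf C$ by finitely many affine inequalities $L_j\le0$, and put

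$$\beta=\log^2N,\qquad \psi(z)=1+\frac1N\sum_{i,j}e^{\beta L_j(z_i)}.$$

The function $\psi$ is bounded by a constant on $\mathbf C^N$, and everywhere

$$|u\cdot\nabla\psi|\le C\beta\psi\|u\|_\infty,\qquad 0\le u^\top\nabla^2\psi\,u\le C\beta^2\psi\|u\|_\infty^2.\tag{5}$$

By Hoffman's theorem [4], the distance from $\mathbf C$ is at most a constant times $\max_j\max(L_j,0)$. Hence

$$\operatorname{dist}(z_i,\mathbf C)\le C\beta^{-1}\log\big(N\psi(z)\big),\qquad \|m(z)\|_\infty\le C\sqrt{N\psi(z)}.\tag{6}$$

Let $\tau=N^{-C_1}$, with $C_1$ to be chosen. Minimize

$$\Phi=\sum_{a=1}^{n_0}\sqrt{p_a\psi(z^a)}+\frac1\tau\Big\|\sum_{a=1}^{n_0}p_am(z^a)-\mu\Big\|_2^2$$

over all $p_a\ge0$ and all real vectors $z^a$. The initial representation shows that $\inf\Phi\le C\sqrt{n_0}$.

The infimum is attained. Indeed, along a minimizing sequence the numbers $p_a\psi(z^a)$ are bounded. If $z^a$ tends to infinity along a subsequence, then $p_am(z^a)\to0$ by (6), and this term can be given weight zero in the limit.

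Fix a minimizer and call $a$ *essential* if $p_a\ge\tau$. Since $p_a\psi(z^a)\le Cn_0$, (6) shows that the factors of essential terms lie within $O(1/\log N)$ of $\mathbf C$. For every other term,

$$p_a\|m(z^a)\|_\infty\le C\sqrt{\tau Nn_0}.$$

Delete the inessential terms and normalize the weights. The resulting mixture reproduces $\mu$ with error at most $N^C\sqrt\tau$, where $C$ does not depend on $C_1$. Its heaviest term has weight at least $1/n_0$. If $C_1$ is large enough, Lemma 3 replaces this term by $O(N^{d-1})$ terms and removes the error exactly. All factors are probability distributions, since $W$ is positive.

It remains to count the essential terms of the minimizer.

II. *First-order conditions.* Put $\omega_a=\sqrt{p_a\psi(z^a)}$ and $\rho_a=\omega_a/p_a$. For essential terms, $|\log\rho_a|=O(\log N)$. They can therefore be divided into $O(\log N)$ classes, in each of which the numbers $\rho_a$ differ by at most a factor of two. Consider one class, with $n$ members. From now on, $a$ and $b$ range over this class.

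Define the polynomial

$$G(z)=\frac2\tau\Big\langle\sum_{l=1}^{n_0}p_lm(z^l)-\mu,\ m(z)\Big\rangle.$$

Stationarity of $\Phi$ gives

$$G(z^a)=-\frac{\rho_a}2,\qquad \nabla G(z^a)=-\frac{\rho_a}2\,\frac{\nabla\psi(z^a)}{\psi(z^a)}.$$

Put $\Delta_{ab}=z^b-z^a$, so that $\|\Delta_{ab}\|_\infty\le C$. The polynomial $\chi(t)=G(z^a+t\Delta_{ab})$ has degree at most three, and therefore

$$\chi''(0)=6\chi(1)-6\chi(0)-4\chi'(0)-2\chi'(1).$$

This is the only use of $d\le3$. Together with (5), it gives

$$|\Delta_{ab}^\top\nabla^2G(z^a)\Delta_{ab}|\le C\beta\rho_a.\tag{7}$$

III. *A variation.* Consider the space of vectors $(p_a\omega_a^{-1/2}g(z^a))_a\in\mathbb R^n$, where $g$ runs over polynomials of degree less than $d$. Let $D=(D_{ab})$ be the orthogonal projection onto it. Its rank is $k\le(qN)^{d-1}$. For independent uniform signs $\sigma_b$, put

$$s_a=\frac1{\sqrt{\omega_a}}\Big(\sigma_a-\sum_bD_{ab}\sigma_b\Big),\qquad u_a=-\frac1{d\sqrt{\omega_a}}\sum_bD_{ab}\sigma_b\Delta_{ab}.$$

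Then $\sqrt{\omega_a}\,(s_az^a+d\,u_a)=\sigma_az^a-\sum_bD_{ab}\sigma_bz^b$. Hence every $g$ of degree less than $d$ satisfies

$$\sum_ap_as_ag(z^a)=0,\qquad \sum_ap_a(s_az^a+d\,u_a)g(z^a)=0.$$

If $f$ has degree at most $d$, then its partial derivatives and $f-d^{-1}z\cdot\nabla f$ have degree less than $d$. Consequently,

$$\sum_ap_a\big(s_af(z^a)+u_a\cdot\nabla f(z^a)\big)=0.\tag{8}$$

Move the terms of the class along the curves

$$p_a(t)=p_a(1+ts_a),\qquad z^a(t)=z^a+\frac{tu_a}{1+ts_a}.$$

For smooth $f$, the first two derivatives of $p_a(t)f(z^a(t))$ at zero are $p_a(s_af+u_a\cdot\nabla f)$ and $p_au_a^\top\nabla^2f\,u_a$. By (8), the vector of moments has zero first derivative. Minimality thus gives

$$0\le\Phi''(0)=\sum_a\left[\omega_a\frac{u_a^\top\nabla^2\psi\,u_a}{2\psi}-\frac{\omega_a}4\Big(s_a+\frac{u_a\cdot\nabla\psi}{\psi}\Big)^2+p_au_a^\top\nabla^2G\,u_a\right],$$

with all functions evaluated at $z^a$.

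Take expectations, using

$$\mathsf E\sum_a\omega_as_a^2=n-k,\qquad \mathsf E\,\omega_au_au_a^\top=\frac1{d^2}\sum_bD_{ab}^2\Delta_{ab}\Delta_{ab}^\top,\qquad \sum_{a,b}D_{ab}^2=k.$$

From (5), (7) and the inequality $(x+y)^2\ge x^2/2-y^2$, it follows that

$$0\le C\beta^2k-(n-k)/8.$$

Each class therefore has $O(N^{d-1}\log^4N)$ members. □

**Theorem 2.** For $d\in\{2,3\}$, every $W$-noisy system satisfies

$$w(\theta)\le\frac{(d-1)\log N}{h}+O\big(\sqrt{\log N\,\log\log N}\big).$$

*Proof.* For large $N$, the factors in Lemma 4 have probabilities at least $\delta/2$ and entropies at least $h'=h-O(1/\log N)$. Their products are $(\delta/2,h')$-regular. Apply Lemma 2 and (4) with these parameters. □

## 5. A LOWER BOUND

The systems used so far are very special, since all their sets share one core. This section shows that, in the worst case, no system can improve the leading term of Theorem 2.

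The following ordering is a form of the known relation between treewidth and pathwidth [7].

**Lemma 5.** Let $Q$ be decomposable with respect to a system of width $w$. After renumbering the variables, $Q=\prod_kQ(x_k\mid x_{\mathrm{pa}(k)})$ with $\mathrm{pa}(k)\subset\{1,\dots,k-1\}$, and the sets

$$\Lambda_t=\{1,\dots,t\}\cap\bigcup_{k>t}\mathrm{pa}(k)$$

have the following properties:

(i) $|\Lambda_t|\le w(1+\log_2N)$;

(ii) for $k>t$, the conditional distribution of $X_k$ given $X_1,\dots,X_t$ depends only on $X_A$, for some $A\subset\Lambda_t$ with $|A|\le w$.

*Proof.* List the variables in order of first appearance in $R_1,\dots,R_J$. Let $\mathrm{pa}(k)$ consist of the variables preceding $k$ in the first set containing $k$. The chain rule gives the factorization.

If $\mathrm{pa}(k)\ne\emptyset$, call its last member $k'$ the father of $k$. By the running intersection property, the first set containing all of $\mathrm{pa}(k)$ is the set in which $k'$ first appears. Hence $\mathrm{pa}(k)\subset\mathrm{pa}(k')\cup\{k'\}$. In the resulting forest, $\mathrm{pa}(k)$ consists of ancestors of $k$. The factors belonging to the subtree rooted at $k$ involve only that subtree and $\mathrm{pa}(k)$.

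Renumber the variables in depth-first order, always visiting a largest child subtree last. After $t$ steps, the unvisited variables form whole subtrees, and $\Lambda_t$ is the union of the sets $\mathrm{pa}(k)$ of their roots. This proves (ii).

The fathers of these roots lie on the path leading to $t$. At each of them other than $t$, the path enters a subtree of at most half the current size. There are thus at most $1+\log_2N$ such fathers $k'$. Each contributes a subset of $\mathrm{pa}(k')\cup\{k'\}$, which has at most $w$ elements. This proves (i). □

**Theorem 3.** Let $d\ge2$ and $0<\varepsilon<1$. For every sufficiently large $N$, there is a $W$-noisy system $\theta$ of all $d$-dimensional marginals such that

$$w(\theta)>w_0:=(1-\varepsilon)\frac{(d-1)\log N}{h}.$$

*Proof.* In this proof, constants may also depend on $\varepsilon$, and norms are Euclidean.

I. *The system $\theta$.* Choose a distribution $\alpha$ strictly inside the segment joining a row of entropy $h$ to a different row of $W$. Take it so close to the former that $(1-\varepsilon)H(\alpha)<h$. Choose $v\ne0$ such that $\alpha\pm v$ lie on this segment. Since $\alpha$ and $v$ are linearly independent, there is $\varphi:\mathbf X\to\mathbb R$ with

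$$\sum_x\alpha(x)\varphi(x)=0,\qquad \sum_xv(x)\varphi(x)=1.$$

Put $b=\max|\varphi|$, and define $\eta>0$ by $w_0H(\alpha)=(d-1-4\eta)\log N$.

Let $M$ be a power of two with $N/(2d)<M\le N/d$. Take disjoint sets $U_1,\dots,U_d$ of $M$ variables each, and a Hadamard matrix $\Omega$ of order $M$. Let $\Gamma$ be a sign matrix with rows indexed by $\{1,\dots,M\}^{d-1}$ and columns by $U_d$.

Choose $s=(s_1,\dots,s_{d-1})$ and signs $\sigma_1,\dots,\sigma_{d-1}$ uniformly and independently. Define a vector $\xi$ as follows:

- on $U_j$ with $j<d$, it is $\sigma_j$ times row $s_j$ of $\Omega$;
- on $U_d$, it is $\sigma_1\cdots\sigma_{d-1}$ times row $s$ of $\Gamma$;
- elsewhere it is zero.

Given $\xi$, let the $X_i$ be independent with distributions $\alpha+\xi_iv$. Their $d$-dimensional marginals form a $W$-noisy system $\theta$. Every solution $Q$ satisfies

$$Q^{\{i,j\}}=\alpha\otimes\alpha+\mathsf E[\xi_i\xi_j]\,v\otimes v\qquad(i\ne j),\tag{9}$$

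$$\mathsf E_Q\prod_{j=1}^d\varphi(X_{k_j})=M^{-(d-1)/2}\,T_{k_1\dots k_d}\qquad(k_j\in U_j),\tag{10}$$

where

$$T_{k_1\dots k_d}=M^{-(d-1)/2}\sum_s\Omega_{s_1k_1}\cdots\Omega_{s_{d-1}k_{d-1}}\Gamma_{sk_d}.$$

The tensor $T$ is a fixed orthogonal transform of $\Gamma$. In particular, $\|T\|^2=M^d$.

II. *The choice of $\Gamma$.* Let the entries of $\Gamma$ be independent uniform signs. For every fixed tensor $B$, Hoeffding's inequality gives

$$\Pr\big(\langle T,B\rangle\ge t\big)\le\exp\big(-t^2/(2\|B\|^2)\big).\tag{11}$$

The following properties hold with probability tending to one.

(a) $|\mathsf E\,\xi_i\xi_j|\le M^{-1/4}$ for all $i\ne j$. Indeed, each of these numbers is zero or an average of at least $M$ independent signs.

(b) $|\langle T,x^1\otimes\dots\otimes x^d\rangle|\le C\sqrt M\prod_j\|x^j\|$ for all vectors $x^j$. To see this, apply (11) to $d$-tuples from a $1/(2d)$-net of the unit sphere having at most $(5d)^M$ points. The supremum over unit vectors is at most twice the maximum over the net.

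(c) $\|T_V\|^2\ge4c_0M^d$, with $c_0=(2d)^{-d}/8$, for every box $V=V_1\times\dots\times V_d$ with $V_j\subset U_j$ and $|V_j|=\lfloor M/d\rfloor$. Here $T_V$ is $T$ with the entries outside $V$ set to zero. By the Hanson–Wright inequality [13], an orthogonal projection of rank $k$ maps a uniform sign vector to a vector of squared norm below $k/2$ with probability at most $2e^{-ck}$. Here $k=|V|\ge(M/2d)^d$, and there are at most $2^{dM}$ boxes.

One more property requires some terminology. Put $n=\lceil N^{d-1-\eta}\rceil$. An *array* is a family $x=(x_{a,k})$ of numbers in $[-b,b]$, where $a\le n$ and $k\in\bigcup_jU_j$. Write $x_a^j=(x_{a,k})_{k\in U_j}$ and

$$B(x)=\frac1n\sum_ax_a^1\otimes\dots\otimes x_a^d,\qquad \operatorname{dist}(x,x')^2=\frac1n\sum_{a,k}(x_{a,k}-x'_{a,k})^2.$$

Under (b), changing one factor at a time gives

$$|\langle T,B(x)-B(x')\rangle|\le C_2M^{d/2}\operatorname{dist}(x,x').\tag{12}$$

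Call two arrays *close* if their distance is at most $c_0\sqrt M/(2C_2)$. Call $x$ *spread* if $\|B(x)\|^2\le4(1+b^{2d})M^d/n$.

A string $y\in\mathbf X^A$ is *typical* if $\prod_{i\in A}\alpha(y_i)\ge N^{-(d-1-3\eta)}$. For each $A$, there are at most $N^{d-1-3\eta}$ typical strings. An array $z$ is *simple* if $z_{a,k}=\tilde f_k(y^a_{A_k})$, where

- the sets $A_k$ have at most $w_0$ elements, and their union has at most $N^{2/3}$;
- $y^1,\dots,y^n$ are strings on this union;
- each $\tilde f_k$ vanishes on atypical strings and takes values in $N^{-1}\mathbb Z\cap[-b,b]$.

Counting the sets, functions and strings shows that the logarithm of the number of simple arrays is

$$O\big(N\log^2N+N^{d-3\eta}\log N+nN^{2/3}\big)=o(nN).$$

For every simple array $z$ which is close to a spread array, fix one such spread array $x(z)$. These choices do not involve $\Gamma$. By (11), the next inequality fails for a given $z$ with probability at most $e^{-cnN}$. Hence, with probability tending to one,

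(d) $\langle T,B(x(z))\rangle\le c_0M^{(d+1)/2}$ for all these $z$.

Fix $\Gamma$ satisfying (a)–(d).

III. *Consequences of small width.* Suppose that $Q\in\Pi_\theta$ is decomposable with width at most $w_0$. Order the variables as in Lemma 5. In this step, all expectations refer to $Q$.

Scan the variables and make a cut as soon as some set $U_j$, not served before, has $\lfloor M/d\rfloor$ members since the last cut. Assign the interval to this $j$. After $d-1$ cuts, assign the remaining interval to the remaining index. This gives intervals $I_1,\dots,I_d$, in some order, and sets $V_j\subset U_j\cap I_j$ of size $\lfloor M/d\rfloor$.

Let $Z$ collect the variables of the sets $\Lambda_t$ at these cuts. Then $H(Z)=O(\log^2N)$. Once $Z$ is fixed, the factors of $Q$ belonging to one interval depend only on that interval. Hence $X_{I_1},\dots,X_{I_d}$ are conditionally independent given $Z$.

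Subdivide the intervals into $O(\sqrt N)$ consecutive pieces of length at most $\sqrt N$. Let $t(k)$ be the number of variables preceding the piece containing $k$. Put

$$f_k=\mathsf E[\varphi(X_k)\mid X_1,\dots,X_{t(k)}],\qquad g_k=\mathsf E[\varphi(X_k)\mid X_1,\dots,X_{t(k)},Z].$$

For $k\in I_j$, conditional independence shows that $g_k$ is a function of $X_{I_j}$ and $Z$. It also has the same conditional mean given $Z$ as $\varphi(X_k)$. Thus (10) yields

$$\mathsf E\prod_jg_{k_j}=\mathsf E\prod_j\varphi(X_{k_j})=M^{-(d-1)/2}\,T_{k_1\dots k_d}\qquad(k_j\in V_j).\tag{13}$$

The next estimate is a variant of the conditioning argument of [9, 12]. By Pinsker's inequality,

$$\mathsf E(g_k-f_k)^2\le2b^2\,I(X_k;Z\mid X_1,\dots,X_{t(k)}).$$

The mutual information does not decrease when $X_k$ is replaced by its whole piece. The chain rule therefore gives

$$\sum_k\mathsf E(g_k-f_k)^2\le2b^2\sqrt N\,H(Z)=o(N).$$

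By Lemma 5, $f_k$ is a function of $X_{A_k}$, where $A_k\subset\Lambda_{t(k)}$ and $|A_k|\le w_0$. The union of these sets has $O(\sqrt N\log^2N)$ elements.

By (9) and (a), the sum $-\sum_{i\in A_k}\log\alpha(X_i)$ has mean at most $(d-1-4\eta)\log N$ and variance $O(\log N)$. Hence $X_{A_k}$ is atypical with probability $O(1/\log N)$. Define $\tilde f_k$ by setting $f_k$ to zero on atypical strings and rounding it towards zero to a multiple of $1/N$ elsewhere. Then

$$\sum_k\mathsf E(g_k-\tilde f_k)^2=o(N).\tag{14}$$

IV. *The contradiction.* Draw $n$ independent samples from $Q$. For $k\in\bigcup_jV_j$, let $x_{a,k}$ and $z_{a,k}$ be the values of $g_k$ and $\tilde f_k$ at sample $a$. Set the other entries to zero. The array $z$ is simple. By (14), it is close to $x$ with probability tending to one.

By (13), $\mathsf EB(x)=M^{-(d-1)/2}T_V$. Since $n\le M^{d-1}$ for large $N$,

$$\mathsf E\|B(x)\|^2\le M+b^{2d}M^d/n\le(1+b^{2d})M^d/n.$$

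So $x$ is spread with probability at least $3/4$.

Finally, $\langle T,B(x)\rangle$ is an average of $n$ independent terms. They are $O(M^{(d+1)/2})$ by (b), and their mean is at least $4c_0M^{(d+1)/2}$ by (c). With probability tending to one, therefore,

$$\langle T,B(x)\rangle\ge3c_0M^{(d+1)/2}.$$

Choose samples for which all three events occur. Then $x(z)$ is defined, and both $x$ and $x(z)$ are close to $z$. By (12),

$$\langle T,B(x(z))\rangle\ge2c_0M^{(d+1)/2},$$

which contradicts (d). □

Since $K\le N^d$, Theorems 1–3 together answer the question of the introduction as follows.

**Theorem 4.** Let $W$ be a fixed finite channel with positive entries and at least two distinct rows, and let $h$ be the least entropy of a row. Let $w_d(N)$ be the maximum of $w(\theta)$ over $W$-noisy systems of at most $d$-dimensional marginals of $N$ variables. Then

$$\lim_{N\to\infty}\frac{w_2(N)}{\log N}=\frac1h,\qquad \lim_{N\to\infty}\frac{w_3(N)}{\log N}=\frac2h,$$

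and, for every fixed $d\ge4$,

$$\frac{d-1}h\le\liminf_{N\to\infty}\frac{w_d(N)}{\log N}\le\limsup_{N\to\infty}\frac{w_d(N)}{\log N}\le\frac dh.$$

## 6. CONSTRUCTION OF A SOLUTION

The proof of Lemma 2 becomes an algorithm when the distribution of $Y$ in (1) is given by a list of records.

**Algorithm.**

*Input.* Records $y^1,\dots,y^n$ with rational weights $p_1,\dots,p_n$, and a rational channel $W$, where $r(n)<N$.

*Output.* Tables of a decomposable distribution of width $r(n)+1$ which has the same marginals of dimension at most $d$ as (1).

I. *Preparation.* Choose any set $R$ of $r(n)$ variables and put $F=\emptyset$.

II. *Coding.* For $a=1,\dots,n$ perform the following steps.

(i) Consider the linear equations stating that a distribution on $\mathbf X^R\setminus F$ has the same marginals of dimension at most $d$ as $\prod_{i\in R}W(\cdot\mid y_i^a)$. Find a basic nonnegative solution $\pi'_a$. It exists by Lemma 1 and has at most $(q|R|)^d$ nonzero entries.

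(ii) Add the support of $\pi'_a$ to $F$.

III. *Tables.* For each $i\notin R$, return

$$Q^{R\cup\{i\}}(x_R,x_i)=\sum_ap_a\,\pi'_a(x_R)\,W(x_i\mid y_i^a).$$

Each linear program has at most $q^{r(n)}=n^{(\log q)/h+o(1)}$ unknowns. For fixed $W$ and $d$, the algorithm therefore runs in polynomial time.

**Remark.** No efficient procedure is claimed for the minimization in Lemma 4, nor for the case when only the tables are known. For general two-dimensional tables, even deciding solvability is NP-complete [11]. The constructed distribution reproduces the given knowledge exactly, but its higher-dimensional marginals may be far from those of the maximum entropy solution.
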